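# Logarithmic Converter Headroom for Primary Frequency Control of Similar AC Areas through Multi-Terminal HVDC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the converter power needed to share primary frequency reserves among $n$ AC areas through a multi-terminal HVDC grid. The setting is the linear model and decentralized proportional controller of Andreasson et al., with resistive lines and one machine per area, under bounded time-varying power imbalances. For identical areas and controllers, the peak converter power is at most $12+30\ln n$ times the imbalance bound, for all topologies, resistances, capacitances and positive gains. The order is optimal: on every topology, the supremum of this ratio over resistances and gains is at least $2(\frac12+\dots+\frac1n)$. In the same setting, steps need a factor of at most 2, and the worst case for sinusoids has order $\sqrt{\ln n}$. The upper bound follows from a general inequality: the law of a finite irreducible reversible continuous-time Markov chain, started at $x$ and with stationary law $\pi$, traces a curve of $\ell_1$ length at most $10\ln(1/\pi(x))$.

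## I. Introduction

Asynchronous AC systems joined by a multi-terminal HVDC (MTDC) grid can pool their primary frequency reserves. All of the exchanged power passes through the converters, so part of each converter's capacity must be withheld from scheduled transfers. We call this capacity the *headroom*.

Cooperative frequency control over MTDC grids is studied in [2]. In [1], a controller using only the local frequency and DC voltage is shown to be stabilizing for all positive gains, and the static errors in frequency, voltage and generation are analyzed. Converter powers are simulated, but no bound on them is given. Secondary control is added in [3], and equilibria of a nonlinear MTDC model are treated in [4]. In [5], transient performance is related to network size, but the measure is the mean square voltage deviation under white noise, which does not bound peak power.

We ask how much headroom the controller of [1] needs when the imbalances are bounded but vary in time. Suppose that the areas are identical and that each imbalance is at most 1. Under perfectly fair sharing, a converter carries the difference between its own imbalance and the average, which is less than 2. The closed loop is a positive system, and the peak gain of a positive input-output map equals its static gain [6]. One might therefore expect a headroom of 2 to suffice. The converter power, however, is a difference of two states, and that principle does not apply to it.

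We show that no constant suffices, and that the worst-case headroom for identical areas has order $\ln n$. The upper bound is uniform in all gains and DC grid parameters, and a version of it holds for unequal areas. For identical areas and zero DC capacitances, we also determine exactly the worst case over the gains on any given grid.

The main step is to bound the $\ell_1$ length of the heat flow on a weighted graph. This is a maximal regularity estimate in the supremum norm. Such estimates for discretized parabolic equations contain the logarithm of a ratio of time scales [7], and that ratio is unbounded here. The closest result we know that is independent of the weights is due to Norris, Peres and Zhai [8, Prop. 1.5]. For reversible chains in discrete time, they prove
$$\sum_y\sup_t p^t(x,y)\le 2e\max\{1,\ln(1/\pi(x))\}.$$
This bounds the highest peak of each transition probability, whereas the headroom depends on all of its rises and falls. Theorem 1 below shows that, in continuous time, the supremum can be replaced by the total variation in time.

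Section II fixes notation, and Section III states the model and the objective. Section IV proves the heat flow inequality, and Section V derives the headroom bounds. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

A *network* is a finite connected graph with masses $\mu_y>0$ and leaks $\kappa_y\ge0$ on the vertices, and conductances $c_{yz}=c_{zy}>0$ on the edges. Its total mass is $M=\sum_y\mu_y$. Write $\langle f,g\rangle=\sum_y\mu_yf(y)g(y)$ and $\|f\|_\alpha^\alpha=\sum_y\mu_y|f(y)|^\alpha$, and define
$$(Af)(y)=\frac1{\mu_y}\Big(\sum_z c_{yz}\big(f(y)-f(z)\big)+\kappa_yf(y)\Big).$$
The semigroup $S_t=e^{-tA}$ is self-adjoint, preserves nonnegativity, and contracts $\|\cdot\|_1$ and the maximum norm.

Fix a root $x$. The *heat flow* from $x$ is $p_t=S_t(1_x/\mu_x)$. It is positive for $t>0$ and satisfies $(S_tf)(x)=\langle p_t,f\rangle$ and
$$\|p_t\|_1+\int_0^t\sum_y\kappa_y\,p_u(y)\,du=1.\tag{1}$$
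By the spectral theorem, $p_t(x)=\sum_la_le^{-\lambda_lt}$ with $a_l,\lambda_l\ge0$. The *length* of the flow is
$$\Lambda_x=\int_0^\infty\|\dot p_t\|_1\,dt .$$

Without leaks, $-A$ generates a reversible Markov chain $X_t$ with stationary law $\pi=\mu/M$, and $\mu_yp_t(y)=\mathbb P_x(X_t=y)$. If all masses also equal 1, then $A$ is a weighted Laplacian $L$, and we write $\Lambda_x(L)$. This number is unchanged when $L$ is multiplied by a positive constant. Finally, $e_i$ is the $i$th unit vector, $\imath$ is the imaginary unit, and $H_n=\sum_{l=1}^n1/l$.

## III. Model and problem setup

We use the model of [1] for $n\ge2$ areas, with every variable measured from its nominal value:
$$\begin{aligned}
m_i\dot\omega_i&=-K_i^{\rm droop}\omega_i+P_i^m-P_i,\\
C_i\dot V_i&=-(\mathcal L_RV)_i+P_i/V^{\rm nom},\\
P_i&=K_i^\omega\omega_i-K_i^VV_i .
\end{aligned}\tag{2}$$
Here $\omega_i$ is the frequency, $V_i$ the DC voltage, $P_i^m$ the power imbalance, and $P_i$ the power injected by converter $i$. The matrix $\mathcal L_R$ is the Laplacian of the connected DC grid, with weights $1/R_{ij}$. All constants are positive, and the system starts at rest. An imbalance is *admissible* if it is measurable and $|P_j^m(t)|\le\bar P_j$ for all $j$ and $t$.

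**Objective 1.** Bound the headroom
$$h_i=\sup\{|P_i(t)|:\ t\ge0,\ P^m\text{ admissible}\}.$$

System (2) is a network with AC vertices $1,\dots,n$ and DC vertices $1',\dots,n'$. Put $\gamma_j=K_j^\omega/K_j^V$, $z_j=\gamma_j\omega_j$, $z_{j'}=V_j$, and
$$\mu_j=\frac{m_j}{\gamma_j},\quad\kappa_j=\frac{K_j^{\rm droop}}{\gamma_j},\quad\mu_{j'}=V^{\rm nom}C_j,\quad\kappa_{j'}=0,\quad c_{jj'}=K_j^V,\quad c_{j'l'}=\frac{V^{\rm nom}}{R_{jl}}.$$
Then $\dot z=-Az+P^m/\mu$, where $P^m$ vanishes on the DC vertices. If $p_t$ is the heat flow from $i$, then
$$z_i(t)=\sum_{j=1}^n\int_0^tp_u(j)P_j^m(t-u)\,du.\tag{3}$$
Inserting this in $P_i=P_i^m-\mu_i\dot z_i-\kappa_iz_i$ gives
$$P_i(t)=-\sum_{j=1}^n\int_0^t\big(\mu_i\dot p_u(j)+\kappa_ip_u(j)\big)P_j^m(t-u)\,du.\tag{4}$$
Choosing the imbalances to match the signs of the kernels, we obtain
$$h_i=\sum_{j=1}^n\bar P_j\int_0^\infty|\mu_i\dot p_t(j)+\kappa_ip_t(j)|\,dt.\tag{5}$$

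**Remark 1.** Formula (3) holds with any root. With (1), it gives $|z_y(t)|\le\max_j\bar P_j/\kappa_j$ at every vertex. Frequencies, voltages and generation thus have bounds that do not grow with $n$.

## IV. Length of the heat flow

Throughout this section the network has no leaks.

**Theorem 1.** *For every network without leaks and every root $x$,*
$$\Lambda_x\le10\ln(M/\mu_x).$$

We bound the speed of the flow by two quantities, each of which has a logarithmic integral. The first is the Fisher information with respect to time,
$$J(t)=\sum_y\mu_y\,\dot p_t(y)^2/p_t(y).$$
Its monotonicity is known, see [9]. The idea of controlling $\ell_1$ distances by entropy increments appears in [10], [11].

**Lemma 1.** $\int_0^\infty tJ(t)\,dt\le\ln(M/\mu_x)$.

*Proof.* Let $g=\dot p/p$. For an edge $\{y,z\}$, write $\nabla f=f(y)-f(z)$ and $\bar p=p(y)+p(z)$. With sums taken over edges,
$$J=-\langle Ap,g\rangle=-\sum c\,\nabla p\,\nabla g,$$
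$$\dot J=-2\langle A(pg),g\rangle+\langle Ap,g^2\rangle=-\sum c\,\bar p\,(\nabla g)^2 .$$
Let $E=-\langle p,\ln p\rangle$. Since $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$,
$$\dot E=\sum c\,\nabla p\,\nabla\ln p\ge2\sum c\,(\nabla p)^2/\bar p .$$
Hence $E$ increases from $E(0)=\ln\mu_x$, and $E\le\ln M$ by Jensen's inequality.

Fix $\varepsilon>0$ and put $u=t-\varepsilon\ge0$. On each edge,
$$-2u\,\nabla p\,\nabla g\le\tfrac12u^2\,\bar p\,(\nabla g)^2+2(\nabla p)^2/\bar p .$$
Summation gives $2uJ\le-\frac12u^2\dot J+\dot E$, that is,
$$uJ+\frac d{dt}\Big(\tfrac12u^2J\Big)\le\dot E .$$
Integration from $t=\varepsilon$ yields $\int_\varepsilon^\infty(t-\varepsilon)J\,dt\le\ln(M/\mu_x)$. Now let $\varepsilon\to0$. ∎

The second quantity measures how much of the flow at time $t$ is unable to return quickly to the root. Let $T=\inf\{t\ge0:X_t=x\}$, and define
$$q_s(y)=\mathbb E_ye^{-sT},\qquad\theta(t)=\langle p_t,\,1-q_{2/t}\rangle .$$

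**Lemma 2.** $\int_0^\infty\theta(t)\,dt/t\le2\ln(M/\mu_x)$.

*Proof.* Let $r_s=\int_0^\infty se^{-su}p_u\,du$. The function
$$\rho(s)=r_s(x)=\sum_l\frac{a_ls}{s+\lambda_l}$$
increases from $1/M$ to $1/\mu_x$ as $s$ goes from $0$ to $\infty$. Since $p_u(y)=\mathbb P_y(X_u=x)/\mu_x$, the strong Markov property gives $r_s=\rho(s)q_s$.

Take $s=2/t$. The inequality $\tanh u\le u$, at $u=\lambda t/2$, is equivalent to $1-e^{-\lambda t}\le2\lambda/(s+\lambda)$. Therefore
$$\rho(s)\theta(t)=\rho(s)-(S_tr_s)(x)=\sum_l\frac{a_ls\,(1-e^{-\lambda_lt})}{s+\lambda_l}\le2\sum_l\frac{a_ls\lambda_l}{(s+\lambda_l)^2}=2s\rho'(s).$$
Divide by $\rho(s)$ and integrate, using $dt/t=-ds/s$. ∎

*Proof of Theorem 1.* Let $v(t)=\|\dot p_t\|_1$. It is nonincreasing because $\dot p_{t+u}=S_u\dot p_t$, and $v^2\le J$ by the Cauchy–Schwarz inequality. Put $b=2/(1-e^{-2})$. We claim that, for all $t>0$,
$$v(3t)\le\frac b{\sqrt2}\Big(tJ(t)+\frac{\theta(t)}{2t}\Big).\tag{6}$$

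If $tv(t)>2$, then $v(3t)\le v(t)\le tv(t)^2/2\le tJ(t)/2$, and (6) holds.

Suppose that $tv(t)\le2$. Let $\sigma=\operatorname{sign}\dot p_{3t}$ and $\varphi(u)=(S_u\sigma)(x)=\langle p_u,\sigma\rangle$. Then $|\varphi|\le1$, and $|\dot\varphi(u)|\le v(u)\le2/t$ for $u\ge t$. By the strong Markov property,
$$(S_{2t}\sigma)(y)=\mathbb E_y[\varphi(2t-T);\,T\le t]+\mathbb E_y[\sigma(X_{2t});\,T>t].$$
It follows that
$$|(S_{2t}\sigma)(y)-\varphi(2t)|\le2\,\mathbb E_y\min\{T/t,1\}\le b\,\big(1-q_{2/t}(y)\big),$$
where the last step uses $1-e^{-2u}\ge(1-e^{-2})\min\{u,1\}$. Since $\langle\dot p_t,1\rangle=0$ and $0\le q_{2/t}\le1$, the Cauchy–Schwarz inequality gives
$$v(3t)=\langle\dot p_t,\,S_{2t}\sigma-\varphi(2t)\rangle\le b\,\langle|\dot p_t|,\,1-q_{2/t}\rangle\le b\sqrt{J(t)\theta(t)} .$$
The arithmetic-geometric mean inequality now gives (6).

Integrating (6) and applying Lemmas 1 and 2, we obtain
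$$\Lambda_x=3\int_0^\infty v(3t)\,dt\le3\sqrt2\,b\,\ln(M/\mu_x),$$
and $3\sqrt2\,b<9.82$. ∎

**Remark 2.** Mass is conserved, so the total increase of the probabilities $\mathbb P_x(X_t=y)$ is $\Lambda_x/2$. Hence $\sum_y\sup_t\mathbb P_x(X_t=y)\le1+5\ln(1/\pi(x))$, a continuous-time form of the bound in [8]. The proof of Theorem 3 shows that the constant 10 in Theorem 1 cannot be lowered below 2.

## V. Headroom analysis

We first allow arbitrary positive parameters. Let $M^{\rm AC}=\sum_j\mu_j$ and $M^{\rm DC}=\sum_j\mu_{j'}$.

**Theorem 2.** *The headroom of system (2) satisfies*
$$h_i\le\kappa_i\max_j\frac{\bar P_j}{\kappa_j}+\Gamma_i\,\mu_i\max_j\frac{\bar P_j}{\mu_j},$$
*where*
$$\Gamma_i=\min\Big\{10\ln\frac{2(M^{\rm AC}+M^{\rm DC})}{\mu_i},\ \ 4+10\ln\frac{2n^2M^{\rm AC}}{\mu_i}\Big\}.$$

*Proof.* By (5) and (1), it suffices to show that
$$\sum_{j=1}^n\mu_j\int_0^\infty|\dot p_t(j)|\,dt\le\Gamma_i.\tag{7}$$

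For the first bound, take two copies of the network, remove the leaks, and join each AC vertex $j$ to its copy $j^*$ by the conductance $\kappa_j/2$. Let $\tilde p_t$ be the heat flow from $i$ in this network. The difference $\tilde p_t(y)-\tilde p_t(y^*)$ solves the initial value problem defining $p_t(y)$, so the two are equal. Thus the length of $p$ is at most that of $\tilde p$, and Theorem 1 applies.

For the second bound, put $B=nM^{\rm AC}$. In the original network, lower every mass exceeding $B$ to $B$. Only DC vertices are affected. Add a vertex $o$ of mass $B$, and replace each leak $\kappa_j$ by an edge from $j$ to $o$ with conductance $\kappa_j$. The new network has no leaks, and its total mass is at most $M^{\rm AC}+(n+1)B\le2n^2M^{\rm AC}$. Let $\tilde p_t$ now be its heat flow from $i$, and set $p_t(o)=0$.

At $o$ and at the vertices whose mass was lowered, both $p_t$ and $\tilde p_t$ lie in $[0,1/B]$, by (1). At all other vertices they obey the same equations and have the same initial values. By the maximum principle, $|p_t-\tilde p_t|\le1/B$ everywhere.

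The function $\dot p_t(j)$ is a nonzero linear combination of at most $2n$ real exponentials, so it has at most $2n-1$ zeros. Hence $[0,\infty)$ splits into at most $2n$ intervals on which $p_t(j)$ is monotone. Comparing the two flows at the endpoints gives
$$\int_0^\infty|\dot p_t(j)|\,dt\le\int_0^\infty|\dot{\tilde p}_t(j)|\,dt+\frac{4n}B .$$
Multiply by $\mu_j$, sum over the AC vertices, and apply Theorem 1 to $\tilde p$. This proves (7). ∎

In particular, $h_i=O(\bar P_i\ln n)$ whenever each of $m_j$, $K_j^{\rm droop}$, $\gamma_j$ and $\bar P_j$ varies between the areas by a bounded factor. To show that this order is attained, we specialize.

**Assumption 1.** For all $j$, $m_j=m$, $K_j^{\rm droop}=k^{\rm droop}$, $K_j^\omega=k^\omega$, $K_j^V=k^V$ and $\bar P_j=1$.

The capacitances and resistances remain arbitrary. The next lemma transfers lower bounds from the heat flow to system (2).

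**Lemma 3.** *Let Assumption 1 hold. Fix $m$, $k^{\rm droop}$, $V^{\rm nom}$, the $C_j$ and a connected weighted Laplacian $L$. Set $k^\omega=\nu^2$, $k^V=\nu^3$ and $V^{\rm nom}\mathcal L_R=\nu^2L$, and use the time variable $\nu t/m$. As $\nu\to\infty$, the transfer matrix from $P^m$ to $P$ tends to $(sI+L)^{-1}L$ for every $s\ne0$ with $\operatorname{Re}s\ge0$. Moreover, $\liminf h_i\ge\Lambda_i(L)$.*

*Proof.* Put $\delta=k^{\rm droop}/\nu$ and $Y=L+sV^{\rm nom}\operatorname{diag}(C_j)/(m\nu)$. After all states $z$ are multiplied by $\nu^2$, the Laplace transform of (2) reads
$$(s+\delta)z^{\rm AC}=P^m-P,\qquad Yz^{\rm DC}=P,\qquad P=\nu(z^{\rm AC}-z^{\rm DC}).$$
Thus $\big((s+\delta)(I+Y/\nu)+Y\big)P=YP^m$, which proves the first claim.

By the Weierstrass theorem, the $L^1$ norm of a function $f$ on $[0,\infty)$ is the supremum of $\int f\psi$ over finite combinations $\psi$ of $e^{-t},e^{-2t},\dots$ with $|\psi|\le1$. This norm is therefore lower semicontinuous under pointwise convergence of Laplace transforms. The headroom is a sum of such norms, it is unchanged by rescaling time, and the limiting impulse response is $Le^{-tL}$. ∎

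**Theorem 3.** *Let Assumption 1 hold, and fix $m$, $k^{\rm droop}$, $V^{\rm nom}$ and the $C_j$.*

*(a) For every DC grid and all gains, $h_i\le12+30\ln n$. If $M^{\rm DC}\le M^{\rm AC}$, then also $h_i\le1+10\ln(4n)$.*

*(b) For every connected topology and every $i$, the supremum of $h_i$ over the resistances and over $k^\omega,k^V$ is at least $2(H_n-1)$.*

*(c) For an end converter of a chain of equal lines, the supremum over the common resistance and over $k^\omega,k^V$ is at least $(4/\sqrt{2\pi e}-o(1))\ln n$ as $n\to\infty$.*

*Proof.* Part (a) follows from Theorem 2, since $5+10\ln2<12$. For (b) and (c), Lemma 3 reduces the task to bounding $\Lambda_i(L)$ from below.

(b) Number the terminals so that $i=1$ and each set $U_l=\{1,\dots,l\}$ induces a connected graph. Give each line $\{j,l\}$ with $j<l$ the conductance $\varepsilon^{2l}$. Fix $l\ge2$, put $t_l=\varepsilon^{-2l-1}$, and split $L=L'+L''$, where $L'$ contains the lines inside $U_l$. In the spectral norm,
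$$\|e^{-t_lL}-e^{-t_lL'}\|\le t_l\|L''\|=O(\varepsilon).$$
Every line of $t_lL'$ has weight at least $1/\varepsilon$. Hence $p_{t_l}$ tends to the uniform distribution on $U_l$ as $\varepsilon\to0$. The uniform distributions on $U_{l-1}$ and $U_l$ are at $\ell_1$ distance $2/l$, so
$$\liminf_{\varepsilon\to0}\Lambda_1(L)\ge\sum_{l=2}^n\frac2l=2(H_n-1).\tag{8}$$

(c) We follow the cycle example of [8]. Let $\beta_t$ be the law of the walk on $\mathbb Z$ that starts at 0 and jumps at rate 1 in each direction. By reflection, the chain with unit conductances has $p_t(l)\ge\beta_t(l-1)+\beta_t(l)$. At $t=l^2/2$, the local central limit theorem shows that the right side is $(2/\sqrt{2\pi e}+o(1))/l$ as $l\to\infty$. For $l\ge2$, the variation of $p_t(l)$ is at least $2\sup_tp_t(l)-1/n$. Summing over $l$ proves the claim. ∎

The usual test signals do not reveal this growth. Let $h_i^{\rm step}$ be the supremum of $|P_i(t)|$ over $t$ and over constant admissible imbalances switched on at $t=0$. Let $h_i^{\sin}$ be the supremum of the steady-state amplitude of $P_i$ over imbalances $\operatorname{Re}(we^{\imath\Omega t})$ with $|w_j|\le1$ and $\Omega>0$.

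**Theorem 4.** *Under Assumption 1, for every DC grid and all gains,*
$$h_i^{\rm step}\le2,\qquad h_i^{\sin}\le2+\sqrt{e\,(1+\tfrac12\ln n)} .$$
*For $n\ge3$, there is a tree of equal lines with a terminal $i$ such that the supremum of $h_i^{\sin}$, over the common resistance and over $k^\omega,k^V$, is at least $\frac29\sqrt d-1$. Here $d=\lfloor\log_2(n+1)\rfloor-1$.*

*Proof.* For a step $w$, (4) gives
$$P_i(t)=w_i-\sum_{j=1}^n\Big(\mu_jp_t(j)+\kappa_j\int_0^tp_u(j)\,du\Big)w_j .$$
The coefficients in parentheses are nonnegative and sum to at most 1, by (1). This proves the first bound.

For a sinusoid, the complex amplitude $z$ solves $(\imath\Omega+A)z=w/\mu$. We use the sector estimate of Liskevich and Perelmuter [12], whose proof is short in this setting. Let $\alpha>2$, and let $u(\tau)$, $0\le\tau\le1$, traverse the segment between the values of $z$ at the ends of an edge. That edge contributes
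$$c\int_0^1u'\,\big(\bar u|u|^{\alpha-2}\big)'\,d\tau=c\int_0^1|u|^{\alpha-2}|u'|^2\Big(\frac\alpha2+\Big(\frac\alpha2-1\Big)\zeta(\tau)\Big)d\tau,\qquad|\zeta(\tau)|=1,$$
to $\langle Az,\bar z|z|^{\alpha-2}\rangle$. The leaks contribute nonnegative reals. The total therefore lies in the sector $|\arg|\le\arcsin(1-2/\alpha)$, whose distance from $-\imath$ is $2\sqrt{\alpha-1}/\alpha$.

Pairing the equation with $\bar z|z|^{\alpha-2}$ and using Hölder's inequality gives
$$\Omega\|z\|_\alpha\le\frac\alpha{2\sqrt{\alpha-1}}\|w/\mu\|_\alpha,\qquad\text{so}\qquad\mu_i\Omega|z_i|\le\frac{\alpha\,n^{1/\alpha}}{2\sqrt{\alpha-1}}.$$
Take $\alpha=2+2\ln n$, and use $n^{1/\alpha}\le\sqrt e$ and $\alpha^2/(\alpha-1)\le\alpha+2$. The amplitude of $P_i$ is at most $1+\kappa_i|z_i|+\mu_i\Omega|z_i|$, and $\kappa_i|z_i|\le1$ by Remark 1. This proves the second bound.

For the lower bound, take a complete binary tree of depth $d$ rooted at $i$, and attach any remaining terminals as a chain below one leaf. Let $L$ be its unweighted Laplacian. At depth $l$ put $a=l+2^{-l}$ and $\psi=\max\{d-l,0\}$. Then $La=-1$ wherever $\psi\ne0$. Both $a$ and $\psi$ change by at most 1 across a line, and all degrees are at most 3.

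Let $\Omega=d^{-1/2}$ and $f=\psi e^{\imath\Omega a}$. Using $|e^{\imath u}-1-\imath u|\le u^2/2$, we find at every terminal that
$$|\imath\Omega f+Lf|\le\tfrac32\,d\,\Omega^2+3=\tfrac92 .$$
Thus $w=\frac29(\imath\Omega I+L)f$ is admissible. Its limiting response in Lemma 3 is $\frac29Lf=w-\frac29\imath\Omega f$, which has modulus at least $\frac29\sqrt d-1$ at the root. ∎

Finally, we neglect the DC capacitances, so that the second line of (2) becomes algebraic. The connection with the heat flow is then exact.

**Theorem 5.** *Let Assumption 1 hold, and set all $C_j=0$.*

*(a) For all gains, $h_i\le\Lambda_i(\mathcal L_R)\le10\ln n$. If $k^V\to\infty$ and $k^\omega/k^V\to\infty$ with the other parameters fixed, then $h_i\to\Lambda_i(\mathcal L_R)$.*

*(b) If the grid is a chain with $i$ at one end, or if $n=3$, then the supremum of $h_i$ over the resistances and gains is exactly $2(H_n-1)$.*

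*Proof.* (a) Put $Q=(I+V^{\rm nom}\mathcal L_R/k^V)^{-1}$ and $F=(k^\omega/m)(I-Q)$. Eliminating $V$ gives $P=mF\omega$, and hence
$$h_i=\int_0^\infty e^{-k^{\rm droop}t/m}\,\|Fe^{-tF}e_i\|_1\,dt,\tag{9}$$
where the norm has unit weights.

We have $Q=\mathbb Ee^{-\xi\mathcal L_R}$ for an exponential variable $\xi$ with mean $V^{\rm nom}/k^V$. Therefore $e^{-tF}=\mathbb Ee^{-Z_t\mathcal L_R}$, where $Z_t$ is the compound Poisson process with rate $k^\omega/m$ and jumps distributed as $\xi$. Since $Z_t$ is nondecreasing, any times $t_0<t_1<\cdots$ satisfy
$$\sum_l\|(e^{-t_{l+1}F}-e^{-t_lF})e_i\|_1\le\mathbb E\sum_l\|(e^{-Z_{t_{l+1}}\mathcal L_R}-e^{-Z_{t_l}\mathcal L_R})e_i\|_1\le\Lambda_i(\mathcal L_R).$$
With (9) and Theorem 1, this gives the upper bounds.

For the limit, substitute $\tau=k^\omega V^{\rm nom}t/(k^Vm)$ in (9). The new integrand tends pointwise to $\|\mathcal L_Re^{-\tau\mathcal L_R}e_i\|_1$. Fatou's lemma and the upper bound give the claim.

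(b) The lower bound follows from (a) and (8). For the upper bound, let $p_t=e^{-t\mathcal L_R}e_i$. The length is twice the total increase of the coordinates, and $p_t(i)$ decreases. If every other coordinate is unimodal in $t$, then
$$\Lambda_i(\mathcal L_R)=2\sum_{l\ne i}\sup_tp_t(l).\tag{10}$$

Consider a chain $1,\dots,n$ with $i=1$. The differences $p_t(l)-p_t(l+1)$ start nonnegative and obey a linear system with nonnegative off-diagonal coefficients. They stay nonnegative, so $p_t(l)\le1/l$.

The passage time of a birth-death chain from its end state to a state $l$ is a sum of independent exponential variables [13], so its density $f$ is log-concave. The function $p_t(l)$ is the convolution of $f$ with the decreasing function $u(t)=\mathbb P_l(X_t=l)$. Thus
$$\frac{\dot p_t(l)}{f(t)}=1-\int_0^t|\dot u(\tau)|\,\frac{f(t-\tau)}{f(t)}\,d\tau .$$
By log-concavity, the right side is nonincreasing in $t$. Hence $p_t(l)$ is unimodal, and (10) is at most $2(H_n-1)$.

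For $n=3$, use an orthonormal eigenbasis to write $p_t(l)=\frac13+a_le^{-\lambda_2t}+b_le^{-\lambda_3t}$ with $\lambda_2\le\lambda_3$. Each coordinate has at most one critical point, so (10) holds. Since $a_i\ge0$ and $\sum_la_l=0$, some $l\ne i$ has $a_l\le0$. For this $l$, the function $e^{\lambda_3t}\dot p_t(l)$ is nondecreasing and starts nonnegative, so $\sup_tp_t(l)=\frac13$. For the remaining terminal $j$,
$$4p_t(j)=(e_i+e_j)^TS_t(e_i+e_j)-(e_i-e_j)^TS_t(e_i-e_j)\le2 .$$
Thus (10) is at most $2(\frac12+\frac13)$. ∎

**Remark 3.** In the limit of Theorem 5(a), the nonzero eigenvalues of $F$ diverge, and static sharing becomes perfectly fair. The largest headroom is therefore approached by a tuning that serves the objective of [1]. High gain is also necessary for logarithmic growth, since Remark 1 gives $h_i\le2k^\omega/k^{\rm droop}$ under Assumption 1.

## VI. Examples

The following values are computed in closed form, in the setting and limit of Theorem 5(a).

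The DC test grid of [1] has conductances in the ratio $c_{12}:c_{23}:c_{13}=3:3:1$. The flow from terminal 1 is
$$p_t=\tfrac13(1,1,1)+\tfrac12e^{-5t}(1,0,-1)+\tfrac16e^{-9t}(1,-2,1).$$
Every coordinate is monotone, and the same holds for the other roots. The headroom is $4/3$, which is also the static value. On this grid, time variation costs nothing.

For a three-terminal chain with $c_{12}:c_{23}=8:3$, the flow from terminal 1 has
$$p_t(2)=\tfrac13+\tfrac17e^{-4t}-\tfrac{10}{21}e^{-18t}.$$
This coordinate overshoots, while the other two are monotone. The headroom is $\frac43+\frac29\,15^{-2/7}\approx1.44$.

The construction behind (8) shows how the excess accumulates. Hold all imbalances at $+1$, so that no power is exchanged. Then reverse them to $-1$ in the order $n,n-1,\dots,2$, at ever shorter intervals. The reversal in area $l$ has time to be shared only among areas $1,\dots,l$, so it adds $2/l$ to the export of area 1. The total approaches 2.57 for five areas and 3.86 for ten, although no step needs more than 2.

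## VII. Discussion and Conclusions

For identical areas in the linear model of [1], the worst-case converter power is bounded for steps, has order $\sqrt{\ln n}$ for sinusoids, and has order $\ln n$ for general bounded imbalances. Step tests and frequency sweeps can therefore underestimate the required headroom by a factor that grows with $n$. On the other hand, no topology, resistances, capacitances or gains make the growth faster than logarithmic.

The order is settled, but the best constant is not. The constant in Theorem 1 lies between 2 and 10. For small grids, Theorem 3(a) is conservative, and (5) or Theorem 5 should be used instead. We conjecture that $\Lambda_i(L)\le2(H_n-1)$ for every weighted Laplacian, and have proved this only for the ends of chains and for $n=3$. Line inductances, governor dynamics and the nonlinear power-current relation are not covered.
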